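# The Worst-Case Column Complexity of Greedy Nyström Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many columns of a kernel matrix must be selected to compete with its best rank-$k$ approximation? We answer this question for the greedy algorithm, which always takes the column that lowers the trace error the most. Suppose that $k\ge2$ and that the best rank-$k$ approximation has relative error at least $\eta$. To come within a factor $1+\varepsilon$ of it, greedy needs in the worst case
$$\frac{\ln(1/\eta)}{\ln(1/\rho_k)}+\frac k\varepsilon+(k-1)\ln\frac1\varepsilon\pm O(k)$$
columns, where $\rho_k\in(0,1)$ solves $\rho^{k-1}(2+\rho)=1$. Hence no amount of oversampling that depends only on $k$ and $\varepsilon$ is enough, in contrast with random pivoting. We also give nearly matching bounds for general eigenvalue decay. For eigenvalues bounded by $e^{-aj}$, the worst-case error of $t$ greedy columns is $\exp(-(1+o(1))\sqrt{2at\ln3})$, although the best $t$ columns have exponentially small error.

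## 1 Introduction

Nyström approximation, unsupervised feature selection and Gaussian process active learning all summarize a collection of variables by a few of its members. Under squared loss they are the same problem: choose columns of a positive semidefinite matrix so that the Schur complement has small trace. The usual benchmark is the best rank-$k$ approximation, and the usual cost is the number of columns needed to come within a factor $1+\varepsilon$ of it.

The most direct method adds, at each step, the column that reduces the error the most. It appears as sparse greedy matrix approximation (Smola and Schölkopf, 2000), greedy column subset selection (Farahat et al., 2011; Altschuler et al., 2016) and nuclear maximization (Fornace and Lindsey, 2024). For Gaussian processes, it is the myopic rule that minimizes the integrated posterior variance (Cohn et al., 1996; Seo et al., 2000).

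The worst case of this algorithm is not well understood. Every method needs about $k/\varepsilon$ columns (Guruswami and Sinop, 2012). A recursion of Chen et al. (2025) shows that $k/\varepsilon+k\ln(1/(\varepsilon\eta))$ greedy columns suffice, where $\eta$ is the relative error of the best rank-$k$ approximation. This bound diverges as the matrix approaches rank $k$. For randomly chosen pivots, the dependence on $\eta$ can be removed. Each greedy step is at least as good as a random step from the same state, so one might expect the same of greedy. As far as we know, it has been open whether any bound independent of $\eta$ holds.

We show that none does, and we find the exact dependence.

- **Exact rate.** Until it is within a constant factor of the rank-$k$ error, the greedy error decays like $\rho_k^t$, and no smaller base is valid. For large $k$, this is a factor of $3$ every $k$ steps. The known recursion gives a factor of $e$.
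- **Column complexity up to an additive $O(k)$.** Our upper and lower bounds differ by $16k$, uniformly in $\varepsilon$ and $\eta$.
- **Loss of exponential convergence.** For eigenvalues bounded by $\exp(-aj^\beta)$, the worst-case greedy error is $\exp(-(c+o(1))t^{\beta/(\beta+1)})$, and we determine $c$.

Section 2 defines the problem and Section 3 reviews earlier work. Sections 4 and 5 contain the upper and lower bounds, and Section 6 evaluates them on examples.

## 2 Problem Statement

**Problem Statement 1.** Given a positive semidefinite matrix $A\in\mathbb R^{n\times n}$, choose a small set $S\subset[n]$ with small error
$$f(S):=\operatorname{tr}\left(A-A_{:,S}A_{S,S}^{+}A_{S,:}\right).$$

Let $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$ be the eigenvalues of $A$, padded with zeros. The error of the best rank-$k$ approximation is
$$\tau_k=\tau_k(A):=\sum_{j>k}\lambda_j(A).$$

For $k\ge2$, let $\rho_k$ be the unique root in $(0,1)$ of $\rho^{k-1}(2+\rho)=1$, and put $L_k:=1/\ln(1/\rho_k)$. The definition gives
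$$\rho_k^{\,k}=\frac{\rho_k}{2+\rho_k}<\frac13<\rho_k^{\,k-1},\qquad\text{and so}\qquad\frac{k-1}{\ln3}<L_k<\frac k{\ln3}.\tag{1}$$

### 2.1 Greedy Algorithm

> **Algorithm 1 (Greedy).** Set $R_0=A$. For $t=0,1,2,\dots$, while $R_t\ne0$:
> 1. Among indices with $(R_t)_{ii}>0$, choose $i$ maximizing the *gain* $\|(R_t)_{:,i}\|^2/(R_t)_{ii}$.
> 2. Set $v_t=(R_t)_{:,i}/\sqrt{(R_t)_{ii}}$ and $R_{t+1}=R_t-v_tv_t^\top$.

The matrix $R_t$ is the Schur complement left by the first $t$ columns, so $0\preceq R_t\preceq A$. We write $f_t=\operatorname{tr}R_t$ for the error and $g_t=\|v_t\|^2=f_t-f_{t+1}$ for the gain. After the algorithm stops, we set $f_t=0$. All of our upper and lower bounds hold however ties are broken.

The *column complexity* $T(k,\varepsilon,\eta)$ is the smallest $t$ such that $f_t\le(1+\varepsilon)\tau_k$ for every run on every matrix, of any size, with $\tau_k\ge\eta\operatorname{tr}A$.

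## 3 Background and Related Work

### 3.1 Column Subset Selection and Active Learning

If $A=X^\top X$, then $f(S)$ is the squared Frobenius error of projecting $X$ onto its columns in $S$. In this view, $R_t$ is the Gram matrix of the columns after the selected ones have been projected out. A column whose residual has unit direction $u$ has gain $\|X^\top u\|^2$.

If $A$ is the covariance of a Gaussian process on a pool of $n$ points, then $f(S)$ is the total posterior variance after observing $S$ without noise. This is the Bayes risk of predicting the pool, and Algorithm 1 is the one-step optimal policy.

### 3.2 Optimal and Randomized Selection

Some $k$ columns always have error at most $(k+1)\tau_k$ (Deshpande et al., 2006). Guruswami and Sinop (2012) show that $k/\varepsilon+k-1$ columns can achieve $(1+\varepsilon)\tau_k$, and that the leading term is necessary.

Adaptive sampling (Deshpande and Vempala, 2006), or randomly pivoted Cholesky, draws column $i$ with probability proportional to $(R_t)_{ii}$. Chen et al. (2025) show that its expected error is at most $(1+\varepsilon)\tau_k$ after $k/\varepsilon+k\ln(1/(\varepsilon\eta))$ steps, and also after $O(k/\varepsilon+k^2)$ steps. Their lower bound for a "greedy" method concerns a different rule, which takes the largest diagonal entry.

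### 3.3 Guarantees for the Greedy Algorithm

Altschuler et al. (2016) bound the reduction $f_0-f_t$ in terms of the conditioning of an optimal set of columns. They prove tightness for a generalized problem in which the candidates and the targets may differ. Fornace and Lindsey (2024) obtain spectrum-dependent guarantees by comparing greedy with determinantal sampling.

We use two standard inequalities, which underlie the recursion of Chen et al. (2025). For $R_t\neq0$, define the *effective rank* $d_t:=f_t^2/\operatorname{tr}(R_t^2)\ge1$. Averaging the gains with weights $(R_t)_{ii}$ gives
$$g_t\ge\frac{\operatorname{tr}(R_t^2)}{\operatorname{tr}R_t}=\frac{f_t}{d_t}.\tag{2}$$
Since $R_t\preceq A$, the top $k$ eigenvalues of $R_t$ sum to at least $f_t-\tau_k$. By Cauchy–Schwarz, for any $k\ge1$,
$$d_t\le k\left(\frac{f_t}{f_t-\tau_k}\right)^2\qquad\text{whenever }f_t>\tau_k.\tag{3}$$
In particular, $d_t\le5k/4$ whenever $f_t>10\tau_k$.

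For Bayesian linear regression with noise, Mussmann (2026) bounds the approximation ratio of greedy by tracking the reciprocal of the risk. His hard instance sets axis-aligned vectors with geometrically decreasing gains against Hadamard mixtures of the axes. We use both devices. In his instance each direction has one weak vector. In ours each direction is split into an arbitrarily long chain of them, and the candidates are also the targets. We also use the telescoping log-determinant familiar from information-gain arguments (Srinivas et al., 2010).

## 4 Upper Bound

For $\tau_k\approx0$, inequalities (2) and (3) allow the error to shrink by as little as a factor $1-1/k$ per step. That would require $k$ equal eigenvalues at every step, which rank-one updates cannot maintain. Our main lemma quantifies this obstruction. Put
$$r_t:=\frac{f_{t+1}}{f_t},\qquad w_t:=\frac{2\,v_t^\top R_{t+1}v_t}{g_t^2},\qquad V(d):=d-\ln d.$$
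The quantity $w_t\ge0$ measures how much variance a step leaves behind in the direction that it reduces.

**Lemma 1.** *If $f_{t+1}>0$, then $w_t/r_t\le1+V(d_{t+1})-V(d_t)$.*

A step that leaves much variance behind must therefore raise the effective rank. By (3), this cannot continue for long. Summing over the steps gives the following.

**Corollary 1.** *Suppose that $f_t>0$ and $d_0,\dots,d_t\le D$. For all $s>0$ and $\rho\in(0,1]$,*
$$\ln\det\left(I+\frac As\right)\ge t\ln\left(1+\frac2\rho\right)+\frac2{2+\rho}\left[\ln\frac{f_0}{f_t}+t\ln\rho-D-\frac{2sD^2}{f_t}\right].$$

The choice $\rho=\rho_k$ gives the convergence rate, and from it the column complexity.

**Theorem 1.** *For all $k\ge2$ and $t\ge0$,*
$$f_t\le\max\left\{10\tau_k,\ e^8\rho_k^{\,t}\operatorname{tr}A\right\}.$$

**Theorem 2.** *For $k\ge2$ and $\varepsilon,\eta\in(0,1)$,*
$$T(k,\varepsilon,\eta)\le L_k\ln\frac1\eta+\frac k\varepsilon+(k-1)\ln\frac1\varepsilon+9k.$$

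The choice $\rho=1$ gives a bound for arbitrary eigenvalue decay. Let $\lambda_1\ge\lambda_2\ge\cdots>0$ be summable, and let $\mathcal A(\lambda)$ be the class of positive semidefinite matrices with $\lambda_j(A)\le\lambda_j$ for all $j$. Writing $\log_3^+=\max(\log_3,0)$, define
$$\kappa(s):=\sum_{j\ge1}\min\left(1,\frac{\lambda_j}s\right),\qquad J_p(s):=\sum_{j\ge p}\log_3^+\frac{\lambda_j}s.$$
Here $\kappa(s)$ is an effective dimension at scale $s$, and $J_1(s)$ is an information gain.

**Theorem 3.** *If $A\in\mathcal A(\lambda)$, $s>0$ and $t\ge J_1(s)+2\kappa(s)$, then $f_t\le10s\kappa(s)$.*

The three theorems are derived from Corollary 1 in Appendix A.

### 4.1 Tightness of Lemma 1

Suppose that the nonzero eigenvalues of the residual are $1,\rho,\dots,\rho^{k-1}$, and that a rank-one update lowers the largest to $\rho^k$. The new spectrum is $\rho$ times the old one. So the effective rank is unchanged, $r=\rho$, and $w=2\rho^k/(1-\rho^k)$.

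The inequality of Lemma 1 then reads $2\rho^{k-1}\le1-\rho^k$, which is $\rho\le\rho_k$. Section 5 constructs matrices on which greedy follows this trajectory arbitrarily closely, with $\rho=\rho_k$.

### 4.2 Proofs of Lemma 1 and Corollary 1

*Proof of Lemma 1.* The statement is scale invariant, so assume $f_t=1$. Write $r=r_t$ and $w=w_t$, so that $g_t=1-r$. Put
$$\psi=1-\frac1{d_t},\qquad\psi'=1-\frac1{d_{t+1}},\qquad h(x)=\frac x{(1-x)^2}.$$
Inequality (2) gives $0<r\le\psi<1$.

Squaring $R_t=R_{t+1}+v_tv_t^\top$ and taking traces gives
$$1-\psi=r^2(1-\psi')+(w+1)(1-r)^2.$$
We rearrange and use $2r-\psi\le r^2/\psi$:
$$\begin{aligned}
w(1-r)^2&=r^2(\psi'-\psi)+(2r-\psi)-2r^2+r^2\psi\\
&\le r^2\left(\psi'-\psi+\frac1\psi-2+\psi\right)=r^2\left(\psi'-\psi+\frac1{h(\psi)}\right).
\end{aligned}$$
The last bracket is nonnegative because $w\ge0$. Since $h$ is increasing and $r\le\psi$,
$$\frac wr\le h(r)\left(\psi'-\psi+\frac1{h(\psi)}\right)\le1+h(\psi)(\psi'-\psi).$$
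The function $x\mapsto V(1/(1-x))$ has derivative $h$, so it is convex on $[0,1)$. Hence $h(\psi)(\psi'-\psi)\le V(d_{t+1})-V(d_t)$. ∎

*Proof of Corollary 1.* For $i<t$, set $z_i=w_i/r_i+2s/(g_ir_i)>0$. The matrix determinant lemma and Cauchy–Schwarz give
$$\frac{\det(sI+R_i)}{\det(sI+R_{i+1})}=1+v_i^\top(sI+R_{i+1})^{-1}v_i\ge1+\frac{g_i^2}{sg_i+v_i^\top R_{i+1}v_i}=1+\frac2{r_iz_i}.$$
Since $\det(I+R_t/s)\ge1$, it follows that
$$\ln\det(I+A/s)\ge\sum_{i<t}\ln\left(1+\frac2{r_iz_i}\right).\tag{4}$$

By (2), the second term of $z_i$ is controlled by the increments of the reciprocal error:
$$\frac1{g_ir_i}=\left(\frac{f_i}{g_i}\right)^2\left(\frac1{f_{i+1}}-\frac1{f_i}\right)\le D^2\left(\frac1{f_{i+1}}-\frac1{f_i}\right).$$
Together with Lemma 1 and the bound $0\le V(d)\le d$ for $d\ge1$, this gives
$$\sum_{i<t}\ln z_i\le\sum_{i<t}(z_i-1)\le D+\frac{2sD^2}{f_t}.\tag{5}$$

The function $u\mapsto\ln(1+2e^{-u})$ is convex and has slope $-2/(2+\rho)$ at $u=\ln\rho$. Therefore
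$$\ln\left(1+\frac2{r_iz_i}\right)\ge\ln\left(1+\frac2\rho\right)-\frac2{2+\rho}\left(\ln r_i+\ln z_i-\ln\rho\right).$$
Sum over $i<t$, and use (4), (5) and $\prod_{i<t}r_i=f_t/f_0$. ∎

## 5 Lower Bound

Each theorem of Section 4 has a matching construction. The proofs are in Appendix B. The first shows that the base $\rho_k$ cannot be improved for any $k$.

**Theorem 4.** *For all $k\ge2$, $M\ge1$ and $\delta>0$, there is a positive semidefinite matrix of order $n<M+2k$ and trace $1+\delta$ such that some $k$ columns have error at most $\delta$, while*
$$f_t\ge\rho_k^{\,t}\qquad\text{for all }t\le M.$$

Since $\delta$ is arbitrary, greedy can select all but fewer than $2k$ of the columns and still lose to the best $k$ columns by any prescribed factor.

For a concrete instance, take $k=2$ and $M=4$. Let $\rho=\rho_2=\sqrt2-1$ and $c=(1-\rho^2)^{-1/2}$. Up to scaling, $A=X^\top X$ with
$$X=\begin{bmatrix}
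\sigma&0&0&0&1&1\\
0&\sigma&0&0&\rho^{1/2}&-\rho^{1/2}\\
0&0&\sigma&0&\rho&\rho\\
0&0&0&\sigma&\rho^{3/2}&-\rho^{3/2}\\
0&0&0&0&c\rho^2&c\rho^2\\
0&0&0&0&c\rho^{5/2}&-c\rho^{5/2}
\end{bmatrix}.$$
For every $\sigma>0$, greedy begins with columns $1,2,3,4$ and is left with error $2\rho^4/(1-\rho)$. Columns $5$ and $6$ alone have error at most $4\sigma^2$.

Adding a slowly decaying second phase matches all three terms of Theorem 2.

**Theorem 5.** *For $k\ge2$, $0<\varepsilon<1/4$ and $0<\eta\le1/2$,*
$$T(k,\varepsilon,\eta)\ge L_k\ln\frac1\eta+\frac k\varepsilon+(k-1)\ln\frac1\varepsilon-7k.$$

Direct sums of the first construction give a counterpart to Theorem 3.

**Theorem 6.** *For every sequence $\lambda$ as in Section 4, every $s>0$ and every integer $p\ge2$, there is an $A\in\mathcal A(\lambda)$ such that*
$$f_t>10s\kappa(s)\qquad\text{whenever}\qquad t<\left(1-\tfrac1p\right)J_p(s)-11\kappa(s).$$

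**Corollary 2.** *Let $\lambda_j=\exp(-aj^\beta)$ with $a,\beta>0$. As $t\to\infty$,*
$$\sup_{A\in\mathcal A(\lambda)}f_t=\exp\left(-(1+o(1))\left[\left(1+\tfrac1\beta\right)a^{1/\beta}\,t\ln3\right]^{\beta/(\beta+1)}\right).$$

On the same class, the best $t$ columns have error at most $(t+1)\tau_t\le\exp(-(1-o(1))at^\beta)$. Greedy therefore loses in the exponent for every $\beta$.

The hard instances have columns of very different lengths, but the failure persists for the Gaussian kernel, whose diagonal is constant.

**Corollary 3.** *For all $t\ge1$ and $C>0$, there is a finite multiset of points in a Euclidean space whose kernel matrix $K_{xy}=\exp(-\|x-y\|^2/2)$ satisfies $f_t>C\,\tau_3(K)$.*

## 6 Illustrative Numerical Example

The numbers in this section are evaluations of the formulas above. The table lists the exact coefficient $L_k$ of $\ln(1/\eta)$. The previous upper bound had coefficient $k$.

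| $k$ | 2 | 3 | 4 | 10 | 100 |
|---|---|---|---|---|---|
| $\rho_k$ | 0.414 | 0.618 | 0.717 | 0.889 | 0.989 |
| $L_k$ | 1.13 | 2.08 | 3.00 | 8.48 | 90.4 |

Theorem 4 with $k=2$, $M=30$ and $\delta=10^{-12}$ gives a $32\times32$ matrix. Two of its columns achieve error at most $10^{-12}$. Greedy still has error above $3\times10^{-12}$ after 30 columns.

Now take $\lambda_j=e^{-j/10}$ and target error $e^{-20}$. By the bound $(t+1)\tau_t$, every matrix in $\mathcal A(\lambda)$ has a set of at most 280 columns with error below the target. The construction of Appendix B.3, with $p=10$ and $s=e^{-20}$, keeps greedy from getting below the target with fewer than $L_{10}\sum_{i=1}^{19}(20-\ln2-i)>1499$ columns.

## 7 Discussion

Theorems 2 and 5 determine the column complexity of greedy selection for every $k\ge2$, up to an additive $O(k)$. The case $k=1$ is different: inequality (6) in Appendix A shows that $\lceil1/\varepsilon\rceil$ columns suffice regardless of $\eta$.

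Theorems 3 and 6 describe the cost of myopia. A planned selection reaches error $O(s\kappa(s))$ with $O(\kappa(s))$ columns. Greedy may instead spend about $\log_3(\lambda_j/s)$ columns on eigenvalue $j$, so its cost is the information gain. The two costs have the same order under polynomial decay and separate under exponential decay.

These are worst-case statements. The hard matrices depend on the horizon, and the points in Corollary 3 lie in high dimension. We do not know whether the loss in Corollary 2 occurs for the Gaussian kernel in a fixed dimension.

## Appendix A: Upper Bound Details

### A.1 Proof of Theorem 1

Suppose that $f_t>10\tau_k$. By (3), Corollary 1 applies with $D=5k/4$. Take $\rho=\rho_k$ and $s=f_t/(3k)$, and write
$$\ell=\ln(f_0/f_t),\qquad b=\ln(1/\rho_k),\qquad\gamma=\frac2{2+\rho_k}<1.$$
By (1), $\ln(1+2/\rho_k)=kb$. Also, $D+2sD^2/f_t=55k/24$.

We bound the top $k$ terms of the log-determinant by concavity, and the others by $\ln(1+x)\le x$:
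$$\ln\det(I+A/s)\le k\ln\left(1+\frac{f_0}{ks}\right)+\frac{\tau_k}s\le k\ell+k\ln4+\frac{3k}{10}.$$
Corollary 1 now gives
$$(k-\gamma)(bt-\ell)\le\left(\ln4+\frac3{10}+\frac{55}{24}\right)k<4k.$$
Since $k-\gamma\ge k/2$, we have $bt-\ell\le8$. This is $f_t\le e^8\rho_k^{\,t}f_0$. ∎

### A.2 Proof of Theorem 2

We may assume that $A\ne0$, so $\tau_k>0$. While $f_t>\tau_k$, let $u_t=\tau_k/(f_t-\tau_k)$ be the reciprocal of the relative excess error. Inequalities (2) and (3) give $g_t\ge(f_t-\tau_k)/(k(1+u_t))$. Hence, as long as $f_{t+1}>\tau_k$,
$$u_{t+1}\ge u_t+\frac{u_t}{k(1+u_t)-1}.\tag{6}$$

Consider the increasing function $\Phi(u)=ku+k\ln u-\ln(1+u)$. Put $Q=k(1+u)$ and $u^+=u+u/(Q-1)$. We have
$$\ln\frac{u^+}u\ge\frac1Q,\qquad\ln\frac{1+u^+}{1+u}\le\frac u{(Q-1)(1+u)}.$$
Therefore
$$\Phi(u^+)-\Phi(u)\ge\frac{ku}{Q-1}+\frac1{1+u}-\frac u{(Q-1)(1+u)}=1.$$
So $\Phi(u_t)$ rises by at least one at each such step.

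Set
$$t_1=\left\lceil L_k\left(\ln\tfrac1\eta+8-\ln10\right)\right\rceil,\qquad t_2=\left\lceil\tfrac k\varepsilon+(k-1)\ln\tfrac1\varepsilon+k\ln9\right\rceil,$$
and suppose that $f_{t_1+t_2}>(1+\varepsilon)\tau_k$. Theorem 1 gives $f_{t_1}\le10\tau_k$, so $\Phi(u_{t_1})\ge\Phi(1/9)\ge-k\ln9$. It follows that
$$\Phi(u_{t_1+t_2})\ge\frac k\varepsilon+(k-1)\ln\frac1\varepsilon.$$
This contradicts $u_{t_1+t_2}<1/\varepsilon$, because $\Phi(u)<ku+(k-1)\ln u$.

Thus $T\le t_1+t_2$. Since $L_k<k$, this exceeds the three main terms of the theorem by at most $(8-\ln10+\ln9)k+2\le9k$. ∎

### A.3 Proof of Theorem 3

Write $\kappa=\kappa(s)$, and let $k$ be the number of $j$ with $\lambda_j>s$. Then $k\le\kappa$ and $\tau_k(A)\le s\kappa$. If $k=0$, then $f_0\le s\kappa$ and we are done.

Otherwise, suppose that $f_t>10s\kappa$. By (3), Corollary 1 applies with $D=5\kappa/4$ and $\rho=1$. Here $D+2sD^2/f_t\le25\kappa/16$. Since $\ln(1+x)\le\max(\ln x,0)+\min(1,x)$, we also have $\ln\det(I+A/s)\le J_1(s)\ln3+\kappa$. Hence
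$$t\ln3\le J_1(s)\ln3+\kappa+\tfrac{25}{24}\kappa<\left(J_1(s)+2\kappa\right)\ln3,$$
contrary to the assumption on $t$. ∎

## Appendix B: Lower Bound Details

All of the lower bounds come from one construction. Its parameters are a strictly decreasing summable sequence $q_0>q_1>\cdots>0$, integers $k\ge2$ and $M\ge0$, a power of two $N\ge k$, and reals $\nu\ge0$ and $\sigma>0$.

Let $H\in\{\pm1\}^{k\times N}$ consist of $k$ rows of a Sylvester Hadamard matrix, so that $HH^\top=NI$. Index its rows by $j=0,\dots,k-1$. Let $a_0,a_1,\dots$ and $b_1,\dots,b_N$ be jointly orthonormal vectors in a Hilbert space. Define
$$\theta_j=\sum_{t\equiv j\ (\mathrm{mod}\ k)}\sqrt{q_t}\,a_t,\qquad y_i=\frac1{\sqrt N}\left(\sum_jH_{ji}\theta_j+\sqrt\nu\,b_i\right).$$
Let $A$ be the Gram matrix of the $M$ *light* columns $\sigma a_0,\dots,\sigma a_{M-1}$ and the $N$ *heavy* columns $y_1,\dots,y_N$. It has order $M+N$. Finally, put
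$$m_j(t)=\sum_{i\ge t,\ i\equiv j\ (\mathrm{mod}\ k)}q_i,\qquad E_t=\sum_{i\ge t}q_i=\sum_jm_j(t).$$

**Lemma 2.** *Suppose that for every $t<M$,*
$$q_t(E_t+\nu)\ge\sum_jm_j(t)^2+\frac{2\nu E_t+\nu^2}N.\tag{7}$$
*Then greedy first selects the light columns in order, each as the unique maximizer of the gain. Moreover, $f_t=E_t+\nu+(M-t)\sigma^2$ for all $t\le M$.*

*Proof.* Suppose that the first $t$ light columns have been selected. The residuals are obtained by deleting the coordinates $a_0,\dots,a_{t-1}$. The residuals of the $\theta_j$ are orthogonal, with squared norms $m_j(t)$. So the heavy residuals have Gram matrix
$$B=\frac1N\left(H^\top\operatorname{diag}(m_j(t))H+\nu I\right).$$
Its trace is $E_t+\nu$, which gives the formula for $f_t$.

Now let $t<M$. A remaining light column $\sigma a_i$ has gain $q_i+\sigma^2$, which is uniquely largest at $i=t$.

The gain of a heavy column $y_i$ has two parts. By (7), the heavy columns contribute
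$$\frac{(B^2)_{ii}}{B_{ii}}=\frac{\sum_jm_j(t)^2+(2\nu E_t+\nu^2)/N}{E_t+\nu}\le q_t.$$
The light columns contribute $\sigma^2\sum_{t\le l<M}\langle u,a_l\rangle^2$, where $u$ is the unit residual direction of $y_i$. This is strictly less than $\sigma^2$, because $\langle u,a_M\rangle\ne0$. Thus $\sigma a_t$ is the unique maximizer, and the lemma follows by induction. ∎

### B.1 Proof of Theorem 4

Let $\rho=\rho_k$ and $q_t=c\rho^t$ for some $c>0$. Then $E_t=q_t/(1-\rho)$, and the $m_j(t)$ are the numbers $q_t\rho^i/(1-\rho^k)$ for $0\le i<k$. By (1), $(1+\rho^k)/(1-\rho^k)=1+\rho$. Hence
$$\sum_jm_j(t)^2=\frac{q_t^2}{1-\rho^2}\cdot\frac{1+\rho^k}{1-\rho^k}=\frac{q_t^2}{1-\rho}=q_tE_t.\tag{8}$$
So (7) holds with $\nu=0$.

Take $c=1-\rho$, $\sigma^2=\delta/M$ and $N<2k$. Then $E_t=\rho^t$, and Lemma 2 gives $f_0=1+\delta$ and $f_t\ge\rho^t$ for $t\le M$. Since $H$ has rank $k$, some $k$ heavy columns span all of the heavy columns. Their error is at most $M\sigma^2=\delta$. ∎

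### B.2 Proof of Theorem 5

Let $\rho=\rho_k$, $\nu=1$ and $t_0=\lfloor L_k\ln(1/(2\eta))\rfloor\ge0$.

**The sequence.** The function $\Psi(u)=ku+(k-1)\ln u+k/u$ is concave on $[4,\infty)$, and $0<\Psi'\le2k$ there. Set $u_{t_0}=4$ and $u_{t+1}=u_t+1/\Psi'(u_t)$ for $t\ge t_0$. Then $u_t$ increases to infinity, and concavity gives
$$\Psi(u_{t+1})\le\Psi(u_t)+1.\tag{9}$$
Define
$$q_t=(1-\rho)\rho^{t-t_0}\quad(t<t_0),\qquad q_t=\frac1{u_t}-\frac1{u_{t+1}}=\frac1{k(u_t^2+u_t-1)}\quad(t\ge t_0).$$
Each piece is strictly decreasing. So is the whole sequence, because
$$1-\rho\ge\frac{1-\rho^k}k>\frac2{3k}>\frac1{19k}=q_{t_0}.$$
The tail sums are $E_t=\rho^{t-t_0}-3/4$ for $t\le t_0$, and $E_t=1/u_t$ for $t\ge t_0$.

We claim that
$$q_t(E_t+1)>\sum_jm_j(t)^2\qquad\text{for all }t.\tag{10}$$

**Proof of (10) for $t\ge t_0$.** Read the subscripts of $m$ modulo $k$. Since $q$ is decreasing,
$$m_t(t)\ge m_{t+1}(t)\ge\cdots\ge m_{t+k-1}(t)\ge m_t(t)-q_t.$$
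So the $m_j(t)$ have mean $E_t/k$ and lie in an interval of length $q_t$. It follows that
$$\max_jm_j(t)\le\frac{E_t}k+q_t,\qquad\sum_jm_j(t)^2\le\frac{E_t^2}k+\frac{kq_t^2}4.\tag{11}$$
Put $G=kq_t=1/(u_t^2+u_t-1)$. Then $G\le E_t^2$, and
$$G(E_t+1)-E_t^2=GE_t^2>G^2/4.$$
Dividing by $k$ and using (11) gives (10).

**Proof of (10) for $t<t_0$.** Let hats denote the quantities of the geometric sequence $\hat q_t=(1-\rho)\rho^{t-t_0}$, defined for all $t\ge0$. By (11) and (1), for every $j$,
$$m_j(t_0)\le\frac1{4k}+\frac1{19k}<\frac1{3k}<\frac{\rho^{k-1}}{1+\rho+\cdots+\rho^{k-1}}\le\hat m_j(t_0).$$
The two sequences agree before $t_0$, so $m_j(t)\le\hat m_j(t)$ for all $t<t_0$. Now (8) gives
$$\sum_jm_j(t)^2\le\hat q_t\hat E_t=q_t\rho^{t-t_0}<q_t(E_t+1).$$

**The matrix.** Let $M$ be the largest $t$ with $E_t>\varepsilon$. Then $M\ge t_0$, because $\varepsilon<1/4$. By (10), we can choose $N\ge4k$ so large that (7) holds for all $t<M$. Choose $\sigma$ so small that
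$$M\sigma^2\le\tfrac14\qquad\text{and}\qquad E_M+1>(1+\varepsilon)(1+M\sigma^2).$$

Projecting all columns onto the span of the $\theta_j$ shows that $\tau_k\le1+M\sigma^2$. By Lemma 2, $f_M=E_M+1>(1+\varepsilon)\tau_k$.

The heavy principal submatrix of $A$ dominates $I/N$, so interlacing gives $\tau_k\ge(N-k)/N\ge3/4$. Also,
$$\operatorname{tr}A=\rho^{-t_0}+\frac14+M\sigma^2\le\frac1{2\eta}+\frac12\le\frac3{4\eta}.$$
Thus $\tau_k\ge\eta\operatorname{tr}A$, and therefore $T(k,\varepsilon,\eta)\ge M+1$.

**The count.** Since $u_{M+1}\ge1/\varepsilon$, inequality (9) gives
$$M+1-t_0\ge\Psi(1/\varepsilon)-\Psi(4)\ge\frac k\varepsilon+(k-1)\ln\frac1\varepsilon-5.7k.$$
Finally, $t_0\ge L_k\ln(1/\eta)-k\ln2-1\ge L_k\ln(1/\eta)-1.2k$. Adding the two bounds proves the theorem. ∎

### B.3 Proof of Theorem 6

Let $c_i=\lambda_{ip}/2$ for $i\ge1$. For each of the finitely many $i$ with $c_i\ge s$, build a block from the construction with $k=p$, $\nu=0$, $N<2p$ and $q_t=c_i\rho_p^{\,t}$. Give it $M_i$ light columns, where $M_i$ is the number of $t\ge0$ with $q_t\ge s$. By (1),
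$$M_i\ge L_p\ln(c_i/s)\ge(p-1)\log_3(c_i/s).$$
Since $\lambda_{ip}\ge\lambda_j$ for $ip\le j<(i+1)p$,
$$\sum_iM_i\ge\left(1-\frac1p\right)\sum_{j\ge p}\log_3^+\frac{\lambda_j}{2s}\ge\left(1-\frac1p\right)J_p(s)-\kappa(s).\tag{12}$$
If there are no blocks, (12) shows that the claim is vacuous. Otherwise, let $A$ be the direct sum of the blocks, let $n$ be its order, and use $\sigma^2=\lambda_n/4$ in every block.

We first check that $A\in\mathcal A(\lambda)$. The nonzero eigenvalues of a Gram matrix are those of the sum of the outer products of its columns. The heavy columns of block $i$ contribute $\sum_j\theta_j\theta_j^\top$. This operator has $p$ nonzero eigenvalues, each at most $c_i/(1-\rho_p^{\,p})\le\frac34\lambda_{ip}$. The light columns of all blocks together contribute an operator of norm $\sigma^2$. So for $j\le n$,
$$\lambda_j(A)\le\tfrac34\lambda_{p\lceil j/p\rceil}+\tfrac14\lambda_n\le\lambda_j.$$

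On a direct sum, the columns that greedy selects from one block form a greedy run on that block. Suppose that $t_i$ of the first $t$ columns come from block $i$. By Lemma 2 and (8), the error in that block is at least $s(M_i-t_i)$, which is trivially true as well if $t_i>M_i$. Summing over the blocks,
$$f_t\ge s\Big(\sum_iM_i-t\Big).$$
Together with (12), this proves the theorem. ∎

### B.4 Proof of Corollary 2

Put $s=e^{-\ell}$ and let $\ell\to\infty$. For each fixed $p\ge1$, comparison with an integral gives
$$J_p(s)=\frac1{\ln3}\sum_{j\ge p}\max(\ell-aj^\beta,0)=(1+o(1))\frac{\ell^{1+1/\beta}}{(1+1/\beta)\,a^{1/\beta}\ln3}.$$
Splitting the sum that defines $\kappa$ at $aj^\beta=2\ell$ gives, for large $\ell$,
$$1\le\kappa(s)\le(2\ell/a)^{1/\beta}+\sum_je^{-aj^\beta/2}=O(\ell^{1/\beta}).$$

Let $\ell_t=[(1+1/\beta)a^{1/\beta}t\ln3]^{\beta/(\beta+1)}$ and fix $\delta\in(0,1)$. For large $t$, Theorem 3 applies with $\ell=(1-\delta)\ell_t$. It gives $\sup f_t\le\exp(-(1-\delta-o(1))\ell_t)$.

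Next choose $p$ with $(1-1/p)(1+\delta)^{1+1/\beta}>1$. For large $t$, Theorem 6 applies with $\ell=(1+\delta)\ell_t$. It gives $\sup f_t\ge\exp(-(1+\delta)\ell_t)$. Letting $\delta\to0$ completes the proof. ∎

### B.5 Proof of Corollary 3

Take the matrix $A$ of Appendix B.2 with $k=2$ and $\varepsilon=1/5$, and with $\eta$ so small that $t_0\ge t$ and $\rho_2^{\,t-t_0}>2C$. Then $f_t(A)>2C$ and $\tau_2(A)\le5/4$, so $f_t(A)>C\tau_2(A)$. Since $\nu=1$, the columns of the construction are linearly independent and $A$ is positive definite. Write $A$ as the Gram matrix of $z_1,\dots,z_n\in\mathbb R^n$.

For $\delta>0$, define
$$(A_\delta)_{ij}=\delta^{-2}e^{-\delta^2(A_{ii}+A_{jj})/2}\left(e^{\delta^2A_{ij}}-1\right).$$
Then $A_\delta\to A$ as $\delta\to0$. Gains are continuous near a positive definite matrix, and the first $t$ maximizers for $A$ are unique by Lemma 2. We can therefore fix $\delta$ so that $f_t(A_\delta)>C\tau_2(A_\delta)$.

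Let $K$ be the Gaussian kernel matrix of the points $\delta z_1,\dots,\delta z_n$ together with $m$ copies of the origin. At the first step, the origin has gain at least $m$, while $\delta z_i$ has gain at most $me^{-\delta^2A_{ii}}+n$. For large $m$, greedy therefore starts with a copy of the origin. The residual is then $\delta^2A_\delta$, padded with zero rows and columns.

This residual differs from $K$ by a rank-one matrix, so $\tau_3(K)\le\delta^2\tau_2(A_\delta)$ by interlacing. Hence
$$f_t(K)\ge f_{t+1}(K)=\delta^2f_t(A_\delta)>C\,\tau_3(K).\qquad∎$$
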